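\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Posterior Mean versus Posterior Median Treatment Regimes:\\ Sharp Regret Rates for Independent Priors\\ under a Constant Loss Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klausch et al.\ (2018) estimate treatment regimes for dichotomous outcomes by giving the two arms independent priors. They fix the odds ratio $\phi$ between the potential outcomes and assign treatment by the posterior mean or median of a loss contrast. We determine how far the choice of priors can improve these two rules. The model has $k$ strata with $k$ large, one uniform noise covariate on which the priors may depend, and $n\ge k\log^2k$ patients. Propensities are unknown and bounded away from zero and one, the loss satisfies an ordering condition, and the contrast is the same for all patients. If $\phi=1$ or the loss contrast is additive in the potential outcomes, the best worst-case regret of the mean rule over all independent priors has order $\sqrt{k/n}$. In every other case it has the unrestricted minimax order $1/\sqrt n$. The median rule can always attain $1/\sqrt n$. The optimal priors are artificial, and no independent priors can attach posterior certainty to the gain. In some population with a contrast of order $\sqrt{k/n}$, the expected posterior probability of the better treatment is at most $0.51$, although that treatment can be identified with probability tending to one.
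\end{abstract}

\section{Introduction}

A convenient way to estimate an optimal treatment regime (OTR) from observational data is to fit one outcome model per treatment and compare the fits for each new patient. Klausch et al.\ (2018) develop a Bayesian version for dichotomous outcomes, motivated by the choice between radiotherapy and chemoradiotherapy in oropharynx cancer. Their loss depends on both potential outcomes, whose unidentified odds ratio $\phi$ serves as a sensitivity parameter. Prior independence splits the posterior into two parts, one for each arm. They propose a rule $a_1^*$ based on the posterior mean of the loss contrast, a rule $a_2^*$ based on its posterior median, and a posterior probability $\rho$ that measures certainty about the decision. We ask how well these can perform if the two priors are chosen as favourably as possible.

Separate fitting is widely believed to be wasteful when the treatment effect is simpler than the prognosis. K\"unzel et al.\ (2019) give an upper bound for separately fitted models and argue informally that it cannot be improved in general. Hahn et al.\ (2020) recommend placing a prior directly on the effect. Estimators that use both arms together do exploit a simple effect (Gao \& Han, 2020; Kennedy et al., 2024). In particular, with $k$ strata a homogeneous effect can be estimated with mean squared error of order $1/n+k/n^2$ (Zeng et al., 2024). The lower bounds in this literature, including those of Liu and Neykov (2026) and Hou and Li (2026), range over all estimators and so do not measure the cost of prior independence. Robins and Ritov (1997) study a different limitation of likelihood methods, namely that they ignore known propensities. Moreover, poor estimation need not imply poor decisions. A decision requires only a sign, which two badly biased posteriors may still get right.

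We study a stratified model in which the loss contrast is constant, and obtain two results. First, we give a lower bound for decisions. Consider a rule that compares the arms through a bilinear form in a bounded number of arbitrary real summaries. In the worst case, such a rule is hardly better than a coin toss when the contrast is below a constant multiple of $\sqrt{k/n}$. This applies to $a_1^*$ when $\phi=1$ or the contrast is additive, and it limits $\rho$ for every $\phi$.

Second, we show that the belief is false for the remaining rules. Given one noise covariate, independent priors can make $a_2^*$ reproduce, with high probability, any prescribed function of the joint contingency table of a random half of the sample. The same holds for $a_1^*$ as soon as $\phi\ne1$ and the contrast is not additive. The best attainable regret of the mean rule can therefore exceed that of the median rule by a factor of order $\sqrt k$. It can also change by this factor when the sensitivity parameter leaves the value one.

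Section \ref{sec:theory} describes the model and Section \ref{sec:results} states the results. Section \ref{sec:application} applies them to the loss functions of the oropharynx study. All proofs are in Appendix \ref{sec:proofs}.

\section{Theoretical framework}\label{sec:theory}

A patient has covariates $X=(S,V)$, treatment $W\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in\{0,1\}$. Here $S\in\{1,\dots,k\}$ is a stratum with unknown distribution. The variable $V$ is uniform on $[0,1)$ and independent of everything else. Noise variables of this kind appear in the simulations of Klausch et al.\ (2018), and one can be appended to any data set. Assignment is ignorable given $S$, and the unknown propensities satisfy
\[
e_0\le P(W=1\mid S)\le 1-e_0
\]
for a fixed $e_0\in(0,1/2)$. We observe $n$ independent copies of $(X,W,Y)$, where $Y=Y(W)$. The list of pairs $(X_i,Y_i)$ in arm $a$ is denoted by $D_a$, and $\theta_a(s)=P(Y(a)=1\mid S=s)$.

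\subsection{Loss contrast and regret}

Fix the conditional odds ratio $\phi\in(0,\infty)$ of the potential outcomes. If their success probabilities are $u$ and $w$, the joint probabilities $q_{yz}$ of $\{Y(0)=y,Y(1)=z\}$ are determined by $q_{11}$. This is the root in $[\max(0,u+w-1),\min(u,w)]$ of
\begin{equation}\label{eq:F}
F(t)=t(1-u-w+t)-\phi(u-t)(w-t).
\end{equation}
Let $d_{yz}=L^{(1)}_{yz}-L^{(0)}_{yz}$ be the loss of treatment 1 minus that of treatment 0 for a patient with potential outcomes $(y,z)$. Throughout we assume
\begin{equation}\label{eq:order}
d_{01}<\min(0,d_{00},d_{11}),\qquad \max(0,d_{00},d_{11})<d_{10}.
\end{equation}
Thus each treatment is preferred, and most strongly so, when it alone succeeds. The loss contrast is
\[
\Delta(u,w)=\sum_{y,z}d_{yz}q_{yz}=d_{00}+(d_{10}-d_{00})u+(d_{01}-d_{00})w+\kappa q_{11},
\]
where $\kappa=d_{00}+d_{11}-d_{01}-d_{10}$. We call the contrast additive if $\kappa=0$. If $\kappa(\phi-1)=0$, then $\Delta$ is affine in each argument.

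Let $\mathcal P_k$ be the set of populations in which $\Delta(\theta_0(s),\theta_1(s))$ has the same value $\delta$ in all strata. Treatment 1 is better if $\delta<0$, and treatment 0 is better if $\delta>0$. The \emph{error probability} of a rule is the probability, over the data and an independent new patient, that this patient receives the worse treatment. The \emph{regret}, or excess expected loss, is $|\delta|$ times the error probability.

\subsection{Independent priors and two decision rules}

Let $\Pi_a$ be a prior for a success probability function $\vartheta_a(x)$, with $x=(s,v)$. The priors may depend on $n$, $k$, $e_0$, $\phi$ and the loss. Like priors on regression trees, they may charge functions that vary with $v$. Under $\Pi_0\otimes\Pi_1$, the Bernoulli likelihood gives the posterior $\Pi_0(\cdot\mid D_0)\otimes\Pi_1(\cdot\mid D_1)$. The quantities proposed by Klausch et al.\ (2018) are
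\begin{align*}
a_1^*(x)&=\ind\big\{\E[\Delta(\vartheta_0(x),\vartheta_1(x))\mid D_0,D_1]<0\big\},\\
\rho(x)&=P\big(\Delta(\vartheta_0(x),\vartheta_1(x))\le0\mid D_0,D_1\big),\qquad
a_2^*(x)=\ind\{\rho(x)>1/2\}.
\end{align*}
For $j=1,2$ we define
\[
\mathcal R_j(n,k)=\inf_{\Pi_0,\Pi_1}\ \sup_{P\in\mathcal P_k}\ \mathrm{Regret}_P(a_j^*).
\]
Positive constants $c,C$, and those implicit in $\asymp$, depend only on the loss, $\phi$ and $e_0$, unless stated otherwise. Their values may change from line to line.

\section{Regret of Bayesian treatment regimes}\label{sec:results}

Our main result gives the best attainable rate for both rules.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:theory}, there is a constant $k_0$ such that the following hold for $k\ge k_0$ and $n\ge k\log^2k$:
\begin{itemize}
\item[(i)] $\mathcal R_1(n,k)\asymp\sqrt{k/n}$, if $\phi=1$ or $\kappa=0$;
\item[(ii)] $\mathcal R_1(n,k)\asymp1/\sqrt n$, if $\phi\ne1$ and $\kappa\ne0$;
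\item[(iii)] $\mathcal R_2(n,k)\asymp1/\sqrt n$, for every $\phi$ and $\kappa$.
\end{itemize}
The minimax regret over all rules also has order $1/\sqrt n$.
\end{theorem}

The rate in (i) is attained by analysing each stratum on its own with uniform priors. In that case, no borrowing of information between strata within the arms improves the worst-case rate, even though the same treatment is best for everybody.

Both rules take the sign of the posterior expectation of a kernel $\Psi(\vartheta_0(x),\vartheta_1(x))$. The kernel is $\Psi=\Delta$ for $a_1^*$ and $\Psi=\frac12-\ind\{\Delta\le0\}$ for $a_2^*$. It has rank at most two in case (i) and infinite rank in the other cases. We now treat these two situations.

\subsection{Rules of bounded rank}

Let $U$ be a random seed that is independent of the data and shared by the arms. A rule has \emph{rank at most $r$} if it assigns treatment 1 exactly when
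\begin{equation}\label{eq:rank}
\sum_{l=1}^r f_l(x,D_0,U)\,g_l(x,D_1,U)<0,
\end{equation}
or exactly when the corresponding weak inequality holds. The functions $f_l$ and $g_l$ are arbitrary measurable real functions. We place no restriction on their range, continuity or numerical precision. Every comparison of two separately computed scores has rank at most two.

\begin{theorem}\label{thm:lower}
For each $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $k_\gamma$, depending also on the loss, $\phi$ and $e_0$, with the following property. Let $k\ge k_\gamma$, $n\ge k\log^2k$, $r\ge1$ and
\[
0<\tau\le c_\gamma r^{-2}\sqrt{k/n}.
\]
Then every rule of rank at most $r$ has error probability at least $1/2-\gamma$ in some population of $\mathcal P_k$ with $|\delta|=\tau$.
\end{theorem}

Since the pooled data reveal the sign of $\delta$, we cannot argue that two hypotheses are indistinguishable. Instead, we construct $N$ data sets for each arm. Pairing the $i$th from arm 0 with the $j$th from arm 1 gives a study in which the sign of $\delta$ is prescribed by entry $(i,j)$ of an arbitrary sign matrix. A successful rule would have to correlate with every such matrix. A counting argument in the manner of Alon et al.\ (1985) shows that rules of low rank cannot do so.

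\subsection{Posterior certainty}

Comparing one posterior draw from each arm is a rule of rank at most two, whatever the value of $\phi$. This gives the following bound.

\begin{corollary}\label{cor:rho}
Let $\gamma,k,n,\tau$ be as in Theorem \ref{thm:lower} with $r=2$. For every pair of independent priors there is a population in $\mathcal P_k$ in which either
\[
\delta=-\tau\ \text{ and }\ \E\rho(X)\le\tfrac12+\gamma,\qquad\text{or}\qquad
\delta=\tau\ \text{ and }\ \E[1-\rho(X)]\le\tfrac12+\gamma.
\]
\end{corollary}

For $\tau$ of order $\sqrt{k/n}$, the median rule of Theorem \ref{thm:main}(iii) has error probability $O(k^{-1/2})$. It is therefore almost always right in a population where its reported certainty averages at most $1/2+\gamma$.

\subsection{Priors that imitate a given rule}

Call patient $i$ \emph{retained} if $Y_i=\ind\{V_i<1/2\}$. This event has probability $1/2$ and is independent of $(S_i,W_i,Y_i)$. Let $T$ be the $k\times2\times2$ table that counts retained patients by stratum, treatment and outcome.

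\begin{theorem}\label{thm:imitate}
Let $a^*=a_2^*$, or let $a^*=a_1^*$ with $\kappa(\phi-1)\ne0$. Fix $n,k\ge1$, $\eta>0$ and any $\{0,1\}$-valued function $A(s,T)$. There are finitely supported priors $\Pi_0,\Pi_1$ on step functions such that, for a new patient with covariates $X=(S,V)$,
\[
P\big(a^*(X)\ne A(S,T)\big)\le\eta
\]
in every population, whether or not its contrast is constant.
\end{theorem}

The posteriors use the ordinary likelihood of all $n$ patients. Each arm stores information about its data in the shape of its posterior at $x$, and the kernel combines the two shapes. For the median rule this resembles nontransitive dice, which can realise any pattern of pairwise preferences (Moon \& Moser, 1967). Here the dice must also arise from Bayesian updating.

\section{Loss functions for oropharynx cancer}\label{sec:application}

The three loss functions used by Klausch et al.\ (2018) satisfy \eqref{eq:order}. So does their marginal parametrization, provided that the treatment penalty $L_t\ge0$ is smaller than the penalty $L_d$ for death. Table \ref{tab:rates} lists the resulting rates. Their primary analysis uses $a_1^*$ at $\phi=1$, which falls in the slow case for all three losses. The table concerns worst cases and does not assess the regime estimated from their patients.

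\begin{table}[h]
\centering
\caption{Best worst-case regret over independent priors, under the conditions of Theorem \ref{thm:main}.}\label{tab:rates}
\medskip
\begin{tabular}{lcccc}
Loss & $\kappa$ & $a_1^*$, $\phi=1$ & $a_1^*$, $\phi\ne1$ & $a_2^*$, any $\phi$\\ \hline
Marginal & $0$ & $\sqrt{k/n}$ & $\sqrt{k/n}$ & $1/\sqrt n$\\
OTRmax & $0$ & $\sqrt{k/n}$ & $\sqrt{k/n}$ & $1/\sqrt n$\\
OTR.25 & $0.25$ & $\sqrt{k/n}$ & $1/\sqrt n$ & $1/\sqrt n$\\
OTR.50 & $0.50$ & $\sqrt{k/n}$ & $1/\sqrt n$ & $1/\sqrt n$\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

In the model studied here, prior independence limits posterior certainty for every loss and odds ratio. Whether it also limits the quality of decisions depends on how the two posteriors are compared. The priors of Theorem \ref{thm:imitate} show that the lower bound cannot be extended to the other cases of Theorem \ref{thm:main}. They are not designed to estimate survival probabilities, and we do not recommend them for data analysis. An analyst who wants both the optimal rate and matching posterior certainty has to leave the class of independent priors.

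The lower bound holds for every $e_0<1/2$, so arbitrarily mild confounding suffices, at the expense of the constants. Unknown propensities do matter. If they are known and $\kappa=0$, comparing two inverse probability weighted means is a rule of rank at most two with regret $O(1/\sqrt n)$.

Several questions remain open. Theorem \ref{thm:lower} and Corollary \ref{cor:rho} apply equally to priors that ignore $V$, but our proofs of the upper bounds in Theorem \ref{thm:main}(ii) and (iii) use this covariate. We do not know the rates in those cases without it. Nor have we determined the rate in case (i) when $n<k\log^2k$, or the sharp dependence on $r$ in Theorem \ref{thm:lower}.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N., Frankl, P., \& R\"odl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. \emph{26th Symposium on Foundations of Computer Science}, 277--280.
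\item Gao, Z., \& Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.
\item Hahn, P. R., Murray, J. S., \& Carvalho, C. M. (2020). Bayesian regression tree models for causal inference: Regularization, confounding, and heterogeneous effects. \emph{Bayesian Analysis, 15}, 965--1056.
\item Hou, Y., \& Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M., \& Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics, 52}, 793--816.
\item Klausch, T., van de Ven, P. M., van de Brug, T., van de Wiel, M. A., \& Berkhof, J. (2018). Estimating Bayesian optimal treatment regimes for dichotomous outcomes using observational data. arXiv:1809.06679.
\item K\"unzel, S. R., Sekhon, J. S., Bickel, P. J., \& Yu, B. (2019). Metalearners for estimating heterogeneous treatment effects using machine learning. \emph{Proceedings of the National Academy of Sciences, 116}, 4156--4165.
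\item Liu, S., \& Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
\item Moon, J. W., \& Moser, L. (1967). Generating oriented graphs by means of team comparisons. \emph{Pacific Journal of Mathematics, 21}, 531--535.
\item Robins, J. M., \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine, 16}, 285--319.
\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society, 133}, 167--178.
\item Zeng, Z., Balakrishnan, S., Han, Y., \& Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\appendix
\section{Proofs}\label{sec:proofs}

We first record a property of the contrast. We then deduce Theorem \ref{thm:main} and Corollary \ref{cor:rho} from Theorems \ref{thm:lower} and \ref{thm:imitate}, and finally prove those two theorems.

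By \eqref{eq:F}, $F'(q_{11})=q_{00}+q_{11}+\phi(q_{10}+q_{01})\ge\min(1,\phi)$. Hence $q_{11}$ is smooth on $[0,1]^2$, with $\partial_uq_{11}=(q_{11}+\phi q_{01})/F'(q_{11})\in[0,1]$. It follows that $\partial_u\Delta$ is a convex combination of $d_{11}-d_{01}$ and $d_{10}-d_{00}$. The same argument applies to $w$, so \eqref{eq:order} gives
\begin{equation}\label{eq:mono}
c\le\partial_u\Delta\le C,\qquad c\le-\partial_w\Delta\le C.
\end{equation}

\begin{lemma}\label{lem:stairs}
There is $c_1>0$ with the following property. If $M\ge1$ and $0<M\tau\le c_1$, then there are numbers $u_0<\dots<u_M$ and $w_{-1}<\dots<w_M$ in $[c_1,1-c_1]$, with consecutive gaps at most $C\tau$, such that
\[
\Delta(u_i,w_i)=-\tau,\qquad\Delta(u_i,w_{i-1})=\tau\qquad(0\le i\le M).
\]
\end{lemma}

\begin{proof}
Since $\Delta(0,1)<0<\Delta(1,0)$, there is a zero $(u_0,w^*)$ in the open square. Lower $w$ until $\Delta=\tau$. Then alternately raise $w$ until $\Delta=-\tau$ and raise $u$ until $\Delta=\tau$. By \eqref{eq:mono}, each move has length at most $C\tau$. For small $M\tau$, the first $2M+2$ moves stay in a fixed compact neighbourhood of $(u_0,w^*)$ inside the open square.
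\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rho}}

\begin{lemma}\label{lem:pooled}
There is a function of the table of counts of $(S,W,Y)$ whose regret on $\mathcal P_k$ is at most $C/\sqrt n$ at every sample size $n\ge Ck$.
\end{lemma}

For the risk difference this rate is known (Zeng et al., 2024). The proof below also handles the nonlinear contrast.

\begin{proof}
We first find a polynomial $G(u,w)$ of degree at most two and a constant $\delta_0>0$ such that $G/\Delta\ge c$ whenever $0<|\Delta|\le\delta_0$. If $\kappa=0$, take $G=\Delta$. Otherwise $q_{11}-\Delta/\kappa$ is affine in $(u,w)$, and we take
\[
G=-\kappa F(q_{11}-\Delta/\kappa)=\Delta\,\{F'(q_{11})-(1-\phi)\Delta/\kappa\}.
\]

Choose a constant $m\ge2$ such that $\Delta$, evaluated at the sample proportions of $m$ patients per arm from one stratum, has bias at most $\delta_0/4$ in absolute value. This is possible by \eqref{eq:mono}. Within each stratum, form as many disjoint groups of $m$ patients per arm as possible, and let $n_g$ be the total number of groups. Each group gives this estimate of $\Delta$ and a bounded unbiased estimate of $G$.

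Let $\bar\Delta$ and $\bar G$ be the averages of these estimates over the groups and over all ways of forming the groups. Both are functions of the table. Given all $(S_i,W_i)$, their variances are at most $C/n_g$. Assign treatment $\ind\{\bar\Delta<0\}$ if $|\bar\Delta|>\delta_0/2$, and treatment $\ind\{\bar G<0\}$ otherwise. If $n_g=0$, assign treatment 0.

Condition on all $(S_i,W_i)$. The event $|\bar\Delta-\delta|<\delta_0/2$ fails with probability at most $C/n_g$. On this event, the first branch is correct whenever it is used, and the second is used only if $|\delta|<\delta_0$. For $0<|\delta|<\delta_0$ we have $\E\bar G/\delta\ge c$, so
\[
|\delta|\,P(\delta\bar G\le0)\le C\,\E|\bar G-\E\bar G|\le C/\sqrt{n_g}.
\]
The conditional regret is therefore at most $C/\sqrt{n_g}$.

Write $p_s=P(S=s)$. The smaller arm of stratum $s$ has expected size at least $e_0np_s-2\sqrt{np_s}$. Hence $\E n_g\ge(e_0n-2\sqrt{nk})/m-k\ge cn$ when $n\ge Ck$. Replacing one patient changes $n_g$ by at most one, so $\mathrm{Var}(n_g)\le n$ by the Efron--Stein inequality. Thus $P(n_g<cn/2)\le C/n$, and the lemma follows.
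\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $\kappa(\phi-1)=0$, and let $\tilde\theta_a$ be the posterior mean of $\vartheta_a(x)$. By posterior independence, the posterior mean of the contrast is
\[
\Delta(\tilde\theta_0,\tilde\theta_1)=(1-\tilde\theta_0)\Delta(0,\tilde\theta_1)+\tilde\theta_0\Delta(1,\tilde\theta_1).
\]
So $a_1^*$ has rank at most two. Theorem \ref{thm:lower} with $\gamma=1/4$ gives the lower bound in (i).

For the upper bound, ignore $V$ and give all $\vartheta_a(s)$ independent uniform priors. If arm $a$ has $n_{as}$ patients in stratum $s$, then
\[
\E(\tilde\theta_a-\theta_a(s))^2\le\E\frac1{n_{as}+1}\le\frac1{ne_0p_s}.
\]
A wrong decision implies $|\delta|\le|\Delta(\tilde\theta_0,\tilde\theta_1)-\delta|$. By \eqref{eq:mono}, the regret is at most $C\sum_s\sqrt{p_s/n}\le C\sqrt{k/n}$.

For the upper bounds in (ii) and (iii), apply Theorem \ref{thm:imitate} with $\eta=1/n$ to the function in Lemma \ref{lem:pooled}. Given its total, $T$ is the table of a random sample from the population. This total is at least $n/4$ with probability at least $1-4/n$, and $n/4\ge Ck$ for large $k_0$. The regret is therefore at most $C/\sqrt n$.

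Finally, use Lemma \ref{lem:stairs} to form two populations with the same distribution of $(X,W)$. Let $\theta_0\equiv u_0$ in both, and let $\theta_1\equiv w_0$ in one and $\theta_1\equiv w_{-1}$ in the other. Their contrasts are $-\tau$ and $\tau$, and the Kullback--Leibler divergence between the samples is at most $Cn\tau^2$. With $\tau=c/\sqrt n$, Pinsker's inequality shows that every rule has regret at least $\tau/4$ in one of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rho}]
Let $H(u)=\min\{w\in[0,1]:\Delta(u,w)\le0\}$, with $H(u)=2$ if the set is empty. Use the seed to draw $\vartheta_0(x)$ and $\vartheta_1(x)$ independently from their posteriors, and assign treatment 1 if $H(\vartheta_0(x))-\vartheta_1(x)\le0$. This rule has rank at most two. By \eqref{eq:mono}, it assigns treatment 1 with conditional probability $\rho(x)$. Now apply Theorem \ref{thm:lower}.
\end{proof}

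\subsection{Proof of Theorem \ref{thm:lower}}

Put $\zeta=\tau\sqrt{n/k}$, so that $\zeta\le c_\gamma r^{-2}$. The proof has four steps.

\medskip\noindent\textbf{Step 1. A walk around a tree.}
Choose an integer $b\ge1$ such that $\Gamma=16^{1/b}$ satisfies $\Gamma^2\le(1-e_0)/e_0$. Let $\ell=\lceil\log_2k\rceil$ and $q=\lceil\log_2\ell\rceil$, with $k$ large enough that $q<\ell$.

Consider the tree with root at height $b\ell$ and leaves at height 0 in which a vertex at height $h\ge1$ has two children if $h\in\{b,2b,\dots,qb\}$, and one child otherwise. It has $2^q$ leaves and at most $2b2^q+b\ell\le3b2^q$ vertices. The subtree of a vertex at height $h$ has at most $(h+1)2^{h/b}=(h+1)\Gamma^{h/4}$ vertices.

Traverse the tree in depth-first order, crossing each edge once in each direction and staying for three time units at every visit to a vertex. This gives a periodic walk $z(t)$, $t\in\mathbb Z$, which we place at the root at times $-1,0,1$. Its period $M$ is six times the number of edges, so
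\[
6b\ell\le M\le18b2^q\le36b\ell.
\]
The walk has the following properties.
\begin{itemize}
\item[(a)] Each vertex is occupied at no more than nine times per period. The leaves take up at least a fraction $1/(6b)$ of the period.
\item[(b)] Two times in $\{-1,\dots,M\}$ spent at the same vertex of height $h$ differ by at most $6(h+1)\Gamma^{h/4}$.
\item[(c)] Let $t$ be uniform modulo $M$ and let $|d|\le3$. Then $(z(t),z(t+d))$ equals each ordered pair of neighbours with probability $|d|/M$, and equals $(z,z)$ with probability $(3-|d|)\deg(z)/M$. In particular, its law is an affine function of $|d|$.
\end{itemize}

Give a vertex $z$ of height $h$ the intensity $\lambda(z)=\lambda_*\Gamma^{-h}$. Choose $\lambda_*$ so that $\lambda(z(t))$ has average $2n/k$ over a period. By (a), $\lambda_*\le12bn/k$.

Since $n\ge k\log^2k$, we have $M\tau\le C\zeta$, so Lemma \ref{lem:stairs} applies if $c_\gamma$ is small. Define
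\[
m_0(t)=u_{\lfloor t/2\rfloor}\quad(0\le t<M),\qquad m_1(t)=w_{\lfloor(t-1)/2\rfloor}\quad(-1\le t\le M).
\]
Then
\begin{equation}\label{eq:contrast}
\Delta(m_0(t),m_1(t+\epsilon))=-\epsilon\tau\qquad(0\le t<M,\ \epsilon=\pm1).
\end{equation}

Let $Q_{a,t}$ be the law of a record that consists of the vertex $z(t)$, a success count and a failure count. The counts are independent Poisson variables with means $\lambda(z(t))m_a(t)$ and $\lambda(z(t))(1-m_a(t))$. Suppose that $z(t)=z(t')=z$ has height $h$. The Kullback--Leibler divergence between $Q_{a,t}$ and $Q_{a,t'}$ is then at most $C\lambda(z)(m_a(t)-m_a(t'))^2$. By Pinsker's inequality and (b),
\begin{equation}\label{eq:tv}
\mathrm{TV}(Q_{a,t},Q_{a,t'})\le C\zeta(h+1)\Gamma^{-h/4}\le C\zeta.
\end{equation}
For $\epsilon=\pm1$, put
\[
P_\epsilon=\frac1M\sum_{t=0}^{M-1}Q_{0,t}\otimes Q_{1,(t+\epsilon)\bmod M}.
\]

\medskip\noindent\textbf{Step 2. Realising an arbitrary sign matrix.}

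\begin{lemma}\label{lem:array}
There is $c>0$ such that, if $\zeta\le c/N^2$, the following holds for every matrix $(\epsilon_{ij})\in\{-1,1\}^{N\times N}$. There are records $Z_0^1,\dots,Z_0^N,Z_1^1,\dots,Z_1^N$ on one probability space such that $(Z_0^i,Z_1^j)$ has law $P_{\epsilon_{ij}}$ for all $i,j$.
\end{lemma}

\begin{proof}
In this proof all times are reduced to $\{0,\dots,M-1\}$. Put $\eta=1/(3N^2)$. By (a) and \eqref{eq:tv}, the pointwise minimum of the laws $Q_{a,t}$ with $z(t)=z$ has mass at least $1-8C\zeta\ge1-\eta$. There are therefore probability laws $R_{a,z}$ and $Q'_{a,t}$ with
\begin{equation}\label{eq:split}
Q_{a,t}=(1-\eta)R_{a,z(t)}+\eta Q'_{a,t}.
\end{equation}

Let $I,J\in\{0,1,\dots,N\}$ be independent, each taking every nonzero value with probability $\eta$. We define random integer offsets $x_i,y_j$, for $1\le i,j\le N$. In three cases they are determined by $(I,J)$:
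\[
\begin{array}{lll}
I\ne0,\ J=0: & x_i=0, & y_j=\epsilon_{Ij};\\
I=0,\ J\ne0: & x_i=-\epsilon_{iJ}, & y_j=0;\\
I\ne0,\ J\ne0: & x_i=\epsilon_{IJ}-\epsilon_{iJ}, & y_j=\epsilon_{Ij}.
\end{array}
\]
By inspection,
\begin{equation}\label{eq:exact}
y_j-x_i=\epsilon_{ij}\qquad\text{whenever } I=i\text{ or }J=j.
\end{equation}
The distance $|y_j-x_i|$ equals 1 in the first two cases, and 1 or 3 in the third. We use the remaining case to cancel this excess on average. Put
\[
c_{ij}=\frac{\E[(|y_j-x_i|-1)\ind\{I\ne0,J\ne0\}]}{(1-N\eta)^2},
\qquad\text{so that}\qquad
0\le c_{ij}\le\frac{2N^2\eta^2}{(1-N\eta)^2}\le\frac1{2N^2}.
\]
If $I=J=0$, draw $(x,y)\in\{-1,1\}^{2N}$ with density $1+\sum_{i,j}c_{ij}x_iy_j$ relative to the uniform law. Under this law, $|y_j-x_i|=1-x_iy_j$ has mean $1-c_{ij}$. Hence $\E|y_j-x_i|=1$ unconditionally. Together with \eqref{eq:exact}, this gives
\begin{equation}\label{eq:mean}
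\E\big[\,|y_j-x_i|\ \big|\ I\ne i,\ J\ne j\,\big]=1.
\end{equation}

Now draw $t$ uniformly modulo $M$, independently of $(I,J,x,y)$. Given these variables, draw the records independently. Draw $Z_0^i$ from $Q'_{0,t+x_i}$ if $I=i$, and from $R_{0,z(t+x_i)}$ otherwise. Draw $Z_1^j$ from $Q'_{1,t+y_j}$ if $J=j$, and from $R_{1,z(t+y_j)}$ otherwise.

Fix $i,j$ and expand $P_{\epsilon_{ij}}$ into four terms using \eqref{eq:split}. Their weights are the probabilities of the four values of $(\ind\{I=i\},\ind\{J=j\})$. If either indicator is one, then by \eqref{eq:exact} the pair $(t+x_i,t+y_j)$ has the conditional law of $(t,t+\epsilon_{ij})$. This gives three of the terms. If both indicators are zero, the records depend on these times only through $(z(t+x_i),z(t+y_j))$. By (c) and \eqref{eq:mean}, this pair has the conditional law of $(z(t),z(t+\epsilon_{ij}))$, which gives the fourth term.
\end{proof}

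\noindent\textbf{Step 3. From records to populations.}
Suppose, for a contradiction, that a rule of rank at most $r$ has error probability below $1/2-\gamma$ in all populations with $|\delta|=\tau$. Fix $\epsilon=\pm1$ and draw $t_1,\dots,t_k$ independently and uniformly from $\{0,\dots,M-1\}$. Put
\[
\lambda_0(s)=\lambda(z(t_s)),\qquad\lambda_1(s)=\lambda(z(t_s+\epsilon)),\qquad\Lambda_a=\sum_s\lambda_a(s),
\]
and define a population by
\[
P(S=s,W=a)=\frac{\lambda_a(s)}{2\Lambda_a},\qquad\theta_0(s)=m_0(t_s),\qquad\theta_1(s)=m_1(t_s+\epsilon).
\]
The ratios $\lambda_1(s)/\lambda_0(s)$ and $\Lambda_0/\Lambda_1$ lie in $[\Gamma^{-1},\Gamma]$, so the odds of treatment lie in $[\Gamma^{-2},\Gamma^2]$. By \eqref{eq:contrast}, the population belongs to $\mathcal P_k$ and has $\delta=-\epsilon\tau$. Moreover,
\begin{equation}\label{eq:Lambda}
\E\Lambda_a=2n,\qquad\mathrm{Var}(\Lambda_a)\le2n\lambda_*\le24bn^2/k.
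\end{equation}

Given the $t_s$, let $\mathbf Z_0$ and $\mathbf Z_1$ consist of independent records with laws $Q_{0,t_s}$ and $Q_{1,t_s+\epsilon}$, one for each stratum. We turn them into a sample of size $n$. Draw $n_1\sim\mathrm{Bin}(n,1/2)$ and put $n_0=n-n_1$. Order the patients counted in $\mathbf Z_a$ at random, attach independent uniform values of $V$, and let $D_a$ consist of the first $n_a$ patients. If there are too few, let $D_a$ be a fixed list of length $n_a$.

Given the $t_s$ and the event that each $\mathbf Z_a$ counts at least $n$ patients, this is a random sample from the population. By \eqref{eq:Lambda} and Chebyshev's inequality, the event fails with overall probability at most $C/k$.

Include the extra randomisation and the new patient's value of $V$ in the seed $U$. Let $\sigma(s,\mathbf Z_0,\mathbf Z_1,U)$ be $1$ if the rule assigns treatment 1 in stratum $s$, and $-1$ otherwise. Since $D_a$ is a function of $(\mathbf Z_a,U)$, the decision still has the form \eqref{eq:rank}, or its weak version, in $(\mathbf Z_0,\mathbf Z_1)$. It is correct when $\sigma=\epsilon$. Our supposition therefore gives
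\[
\E\sum_sP(S=s)\,\epsilon\,\sigma(s,\mathbf Z_0,\mathbf Z_1,U)\ge2\gamma-C/k.
\]

We make two replacements in this expectation. First, replace $P(S=s)$ by $(\lambda_0(s)+\lambda_1(s))/(4n)$. By \eqref{eq:Lambda}, the error is at most $\frac12\sum_a\E|1-\Lambda_a/(2n)|\le C/\sqrt k$. Each record contains its vertex, so the sum is now a function of $(\mathbf Z_0,\mathbf Z_1,U)$. Its absolute value is at most $k\lambda_*/(2n)\le6b$.

Second, replace the law of $(\mathbf Z_0,\mathbf Z_1)$ by $P_\epsilon^{\otimes k}$. In one stratum the two laws differ only in the term where $t+\epsilon\in\{-1,M\}$. That term has weight $1/M$, and its arm 1 record is at the root. By \eqref{eq:tv}, the total variation distance over all strata is at most
\[
k\cdot M^{-1}\cdot C\zeta(b\ell+1)2^{-\ell}\le C\zeta.
\]
For large $k_\gamma$ and small $c_\gamma$ we conclude that, for both signs $\epsilon$,
\begin{equation}\label{eq:adv}
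\E_{P_\epsilon^{\otimes k},\,U}\sum_s\frac{\lambda_0(s)+\lambda_1(s)}{4n}\,\epsilon\,\sigma(s,\mathbf Z_0,\mathbf Z_1,U)\ge\gamma.
\end{equation}

\medskip\noindent\textbf{Step 4. Counting sign patterns.}
We use the following theorem of Warren (1968). If $m\ge p$, then $m$ real polynomials of degree at most $d$ in $p$ variables have at most $(4edm/p)^p$ sign vectors in $\{-1,1\}^m$.

Let $N\ge2r$ and apply this to the $N^2$ inner products $\langle f^i,g^j\rangle$, with $f^i,g^j\in\mathbb R^r$. It follows that the rule can produce at most $(4eN/r)^{2rN}$ matrices of decisions, coded as $\pm1$, on $N$ data sets per arm. To deal with zeros, choose one representative of each of the finitely many patterns and add one sufficiently small constant of the appropriate sign to all the polynomials.

Let $\mathcal B$ consist of the matrices obtained from these patterns by setting either some rows or some columns to zero. Then $|\mathcal B|\le2^{N+1}(4eN/r)^{2rN}$. For a sign matrix $E=(\epsilon_{ij})$, put
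\[
\Xi(E)=\max_{B\in\mathcal B}\sum_{i,j}\epsilon_{ij}B_{ij}.
\]
If $E$ is uniformly random, each sum is sub-Gaussian with variance proxy $N^2$, so $\E\,\Xi(E)\le N\sqrt{2\log|\mathcal B|}$. For $N=Kr$ this is at most $2N^2\sqrt{\log(8eK)/K}$. We can thus choose an integer $K\ge2$, depending only on $\gamma$ and $b$, and a matrix $E$ such that $6b\,\Xi(E)<\gamma N^2$.

Take $c_\gamma$ small enough that Lemma \ref{lem:array} applies with $N=Kr$. Use it with this $E$, independently in each stratum. We obtain $\mathbf Z_0^i$ and $\mathbf Z_1^j$ such that each pair has law $P_{\epsilon_{ij}}^{\otimes k}$. Use one independent seed $U$ for all pairs. Write $\sigma_{ij}(s)$ for the decisions, and $\lambda_0^i(s),\lambda_1^j(s)\in[0,\lambda_*]$ for the intensities. A linear function on a cube is maximal at a vertex, so for every realisation and every $s$,
\[
\sum_{i,j}\big(\lambda_0^i(s)+\lambda_1^j(s)\big)\epsilon_{ij}\sigma_{ij}(s)\le2\lambda_*\,\Xi(E).
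\]
Averaging \eqref{eq:adv} over the $N^2$ pairs gives
\[
\gamma\le\frac{2k\lambda_*}{4n}\,\frac{\Xi(E)}{N^2}\le6b\,\frac{\Xi(E)}{N^2}<\gamma.
\]
This contradiction proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:imitate}}

Let $\Psi$ be the kernel of the rule, so that treatment 1 is assigned exactly when the posterior expectation of $\Psi$ is negative. For finitely supported signed measures, write $\Psi(\alpha,\beta)=\iint\Psi\,d\alpha\,d\beta$. The next lemma allows us to prescribe these integrals without changing the means of the measures.

\begin{lemma}\label{lem:dice}
Let $\Omega$ be a nonempty finite set and let $n\ge1$. There are numbers $t>0$ and $\mu_0,\mu_1$ with the following property. For every map $g:\Omega\to\{0,\dots,n\}$ and every matrix $B\in[-1,1]^{\Omega\times\Omega}$, there are finitely supported probability measures $\nu_{a,\omega}$ on $(0,1)$ such that
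\[
\nu_{a,\omega}\text{ has mean }\mu_a+tg(\omega),\qquad\Psi(\nu_{0,\omega},\nu_{1,\omega'})=t^2B(\omega,\omega').
\]
\end{lemma}

\begin{proof}
We first find finite sets $\mathcal U,\mathcal W\subset(0,1)$ with two properties.
\begin{itemize}
\item[(1)] On $\mathcal U\times\mathcal W$, the kernel $\Psi$ takes both signs and has rank at least $|\Omega|+8$.
\item[(2)] For all probability measures $\nu_0$ on $\mathcal U$ and $\nu_1$ on $\mathcal W$, there are signed measures $\alpha^*$ on $\mathcal U$ and $\beta^*$ on $\mathcal W$, each of mass zero and first moment one, with $\Psi(\alpha^*,\nu_1)=\Psi(\nu_0,\beta^*)=0$.
\end{itemize}

\textbf{Case 1: the median rule.} Apply Lemma \ref{lem:stairs} with $M=|\Omega|+8$ and small $\tau$. For $0\le i,j\le M$ we have $|\Delta(u_i,w_j)|\ge\tau$ and $\Psi(u_i,w_j)=\frac12-\ind\{j\ge i\}$. This matrix takes both signs and has rank at least $M$. Add points $u'\ne u_0$ and $w'\ne w_0$, so close to $u_0$ and $w_0$ that they duplicate the corresponding row and column. Suitably scaled differences of the point masses at $u',u_0$ and at $w',w_0$ give (2).

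\textbf{Case 2: the mean rule with $\kappa(\phi-1)\ne0$.} Solving \eqref{eq:F} gives
\[
q_{11}=\frac{1+(\phi-1)(u+w)-\sqrt{Q_w(u)}}{2(\phi-1)},\qquad
Q_w(u)=\{(\phi-1)u+1-(\phi+1)w\}^2+4\phi w(1-w).
\]
Hence
\begin{equation}\label{eq:second}
\partial_u^2\Delta(u,w)=-2\kappa\phi(\phi-1)\,w(1-w)\,Q_w(u)^{-3/2}.
\end{equation}
For $w\in(0,1)$, the zeros of $Q_w$ are non-real conjugates, and different $w$ give different real parts. The function $Q_w^{-3/2}$ extends analytically to the plane cut along the two vertical rays that run from these zeros away from the real axis. It is unbounded near its own zeros and analytic near those of any other $w$. By analytic continuation, any finitely many of these functions are linearly independent on $(0,1)$. By \eqref{eq:second}, so are the corresponding functions $\Delta(\cdot,w)$. Thus $\Delta$ has submatrices of arbitrarily large rank, and adding points near the corners $(0,1)$ and $(1,0)$ gives (1).

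By \eqref{eq:second}, the function $u\mapsto\int\Delta(u,w)\,d\nu_1(w)$ is strictly convex or strictly concave. On $\mathcal U$, which has at least three points, it is therefore linearly independent of $1$ and $u$. This gives $\alpha^*$. The symmetry of $q_{11}$ gives $\beta^*$ in the same way, which proves (2).

\medskip
We now treat both cases together. By (1) and the intermediate value theorem, there are probability measures $\nu_0,\nu_1$ with full supports $\mathcal U,\mathcal W$ and $\Psi(\nu_0,\nu_1)=0$. Let $\mu_0,\mu_1$ be their means, and take $\alpha^*,\beta^*$ from (2).

Consider the signed measures $\alpha$ on $\mathcal U$ that have mass zero, first moment zero and $\Psi(\alpha,\nu_1)=\Psi(\alpha,\beta^*)=0$. Consider also the signed measures $\beta$ on $\mathcal W$ that have mass zero, first moment zero and $\Psi(\nu_0,\beta)=\Psi(\alpha^*,\beta)=0$. Each subspace has codimension at most four, so $\Psi$ has rank at least $|\Omega|$ on their product. They therefore contain measures $\alpha_\omega,\beta_\omega$ with $\Psi(\alpha_\omega,\beta_{\omega'})=\ind\{\omega=\omega'\}$. Set
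\begin{align*}
\nu_{0,\omega}&=\nu_0+t\big\{g(\omega)\alpha^*+\alpha_\omega\big\},\\
\nu_{1,\omega'}&=\nu_1+t\Big\{g(\omega')\beta^*+\sum_\omega\big[B(\omega,\omega')-g(\omega)g(\omega')\Psi(\alpha^*,\beta^*)\big]\beta_\omega\Big\}.
\end{align*}
The terms in braces have mass zero and are bounded uniformly in $g$ and $B$. One small $t>0$ therefore makes all of these probability measures. Their means are as stated, and bilinear expansion gives $\Psi(\nu_{0,\omega},\nu_{1,\omega'})=t^2B(\omega,\omega')$.
\end{proof}

We can now define the priors. Say that a patient is in \emph{class} $(s,y)$ if $S=s$ and $\ind\{V<1/2\}=y$. Such a patient is retained exactly when $Y=y$. Divide $[0,1)$ into $2L$ equal intervals, which splits each class into $L$ \emph{cells}. Let $\Omega=\{0,\dots,n\}^{2k}$, with one coordinate $\omega_{s,y}$ for each class, and take $t,\mu_0,\mu_1$ from Lemma \ref{lem:dice}.

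The matrices $B_s\in[-1,1]^{\Omega\times\Omega}$ will be chosen below. Let $\nu^{s,y}_{a,\omega}$ be the measures that the lemma provides for $g(\omega)=\omega_{s,y}$ and $B=B_s$. Under $\Pi_a$, first draw $\omega$ uniformly from $\Omega$. Given $\omega$, let $\vartheta_a$ be constant on cells, with independent values that have law $\nu^{s,y}_{a,\omega}$ in the cells of class $(s,y)$. The two arms use independent draws throughout.

Choose $L\ge(n+1)^2/\eta$. With probability at least $1-\eta$, the $n$ observed patients and the new patient then lie in distinct cells. We work on this event. Given $\omega$, the marginal likelihood $\mathcal L_a(\omega)$ of $D_a$ is a Bernoulli likelihood with success probability $\mu_a+t\omega_{s,y}$ in class $(s,y)$. Also given $\omega$, the value of $\vartheta_a$ in the new patient's cell is independent of the observed outcomes. For a new patient in stratum $s$, the posterior expectation of $\Psi$ is therefore a positive multiple of
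\begin{equation}\label{eq:bilinear}
\sum_{\omega,\omega'}B_s(\omega,\omega')\,\mathcal L_0(\omega)\,\mathcal L_1(\omega').
\end{equation}

It remains to choose $B_s$. Index the $4k$ combinations of arm and class by $j$. Let $T_j$ and $T'_j$ be the corresponding numbers of retained and non-retained patients, so that $(T_j)$ is the table $T$. Consider the polynomial
\[
p(\xi)=\prod_j\xi_j^{T_j}(1-\xi_j)^{T'_j}.
\]
Here $\xi_j$ stands for the success probability in a class with $y=1$, and for the failure probability in a class with $y=0$. The numbers $\mathcal L_0(\omega)\mathcal L_1(\omega')$ are the values of $p$ on a product grid with $n+1$ distinct points in each coordinate. This grid depends neither on the data nor on the matrices $B_s$.

By Lagrange interpolation, every linear functional on the polynomials of degree at most $n$ in each variable is a linear combination of their values on the grid. Let $\mathcal F_s$ be the functional defined on monomials by
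\[
\mathcal F_s(\xi^K)=\{1-2A(s,K)\}\,(2n)^{-|K|},\qquad K\in\{0,\dots,n\}^{4k},\quad|K|=\textstyle\sum_jK_j,
\]
where $A$ is extended arbitrarily to tables with $|K|>n$. Choose $B_s$, with entries in $[-1,1]$, to represent a positive multiple of $\mathcal F_s$. Expanding the factors $(1-\xi_j)^{T'_j}$ gives
\[
\big|(2n)^{|T|}\mathcal F_s(p)-\{1-2A(s,T)\}\big|\le\Big(1+\frac1{2n}\Big)^n-1<1.
\]
Thus \eqref{eq:bilinear} is negative if $A(s,T)=1$ and positive if $A(s,T)=0$. On the event of distinct cells we conclude that $a^*(X)=A(S,T)$.\qed

\end{document}
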